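\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\sh}{\mathsf{s}}

\title{The Long Run of Indoctrination:\\ Rising Disagreement and Convergence on Networks\\ under Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an indoctrination process, each generation competes over public opinion and the next one adopts the opinions it hears.
With strictly convex costs, the transition matrix depends on the population and the process is nonlinear.
We prove that under quadratic costs, symmetric distances between opinions, and exposure generated by an undirected network, mean-square observed disagreement never falls and the process converges, whichever equilibria are played.
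No other strictly convex power cost guarantees convergence in this class.
For quadratic costs and opinions on a line with exponentially decaying exposure, the limit is the same for all full-support initial populations, and its disagreement strictly increases with exposure.
Yet one opinion added midway between two others, in a long evenly spaced spectrum and away from its ends, draws almost the entire population to its vicinity.
In this one-dimensional model, limits can depend on history, for some placement of opinions, exactly when the cost exponent exceeds two.
\end{abstract}

\bigskip
\noindent\emph{JEL} classification numbers: C72; C73; D72; D85.

\newpage

\section{Introduction}

Few people choose their convictions from a neutral menu.
They pick them up from the arguments they overhear while growing up, and these arguments are a biased sample.
Those who speak are those who have something to fight against, and those who are heard are mostly those who are close by.
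Each generation thus inherits the outcome of a debate, and then holds a new debate that depends on what it inherited.
Does this loop settle down?
If it does, does it remember where it began?

\citet{IL} introduced a framework for these questions.
In their \emph{indoctrination game}, players pay to voice their opinions, and each player suffers from the average distance between her opinion and the ones she hears.
We call this average her \emph{observed disagreement}.
In their \emph{indoctrination process}, the opinions heard in equilibrium become the opinions of the next generation.
They solve the process for three equally spaced opinions and linear costs, and find that greater exposure leads to a more polarized society.

Under linear costs, however, the total effort of a group does not depend on its size.
The same transition matrix applies in every generation, so the process is a fixed Markov chain.
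Half of the loop is missing, because the debate shapes the population while the population has no effect on the debate.
We restore this half by making costs strictly convex.
The transition matrix then changes in every generation, and it is determined by a contest that generally has no closed-form solution.
Our analysis has three parts.

The first part contains the main result, Theorem~\ref{T-main}.
Suppose that costs are quadratic, that distances between opinions are symmetric, and that messages travel through an undirected network.
Then the population mean of squared observed disagreement rises whenever the population changes, by at least a constant times the variance of observed disagreement.
Moreover, the process converges, and all surviving opinions observe the same positive disagreement in the limit.
This holds for any finite number of opinions and any selection of equilibria.
Every player speaks in order to reduce the disagreement she observes, and the joint outcome is that the next generation observes more of it in mean square.

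The second part keeps quadratic costs and returns to the original geometry, in which opinions lie on a line and exposure decays exponentially with distance.
For every placement of opinions, the limit is the same for all initial populations in which every opinion is present.
Under limited exposure it preserves all opinions, under full exposure it preserves only the two extremes, and its disagreement strictly increases with exposure (Theorem~\ref{T-line}).
For equally spaced opinions we compute it explicitly (Corollary~\ref{C-grid}).
Although the limit forgets the initial shares, it is very sensitive to the list of available opinions.
A single opinion added midway between two neighbors, away from the ends of the spectrum, eventually gathers almost everyone within a distance that does not depend on the length of the spectrum (Theorem~\ref{T-capture}).

The third part shows that the quadratic cost is critical in two senses.
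On the line with limited exposure, a limit can exclude an opinion or depend on history, for some placement of opinions, if and only if the cost exponent exceeds two (Theorem~\ref{T-lock}).
On general networks, every exponent above one, other than two, admits a process that cycles forever (Theorem~\ref{T-cycle}).

\subsection{Relation to literature}

The game and the updating rule are due to \citet{IL}; see also the later version by \citet{ILR}.
Our comparisons refer to the former.
Under full exposure, the stage game is a version of the conflict model of \citet{ER}, who study convex costs for a fixed population.

The closest dynamic results come from the theory of cultural transmission initiated by \citet{BV}.
\citet{BTV} analyze many traits, \citet{Mont} relates the model with quadratic costs to the replicator dynamic, and \citet{CW} study continuous traits with intolerance that depends on distance.
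In these models, a child who is not socialized by a parent samples the population at large.
Here every group hears a different sample, whose weights are themselves the equilibrium of a contest.
\citet{BHP} combine strategic behavior with a network, in a model of trait averaging in the tradition of \citet{DeG}.
\citet{KKOS} study a non-strategic model in which population mass moves between types on a graph.
They prove convergence when all types interact, and leave the general case of restricted interaction open.
Our dynamics differ from theirs, and we do not settle their question.

Theorem~\ref{T-main} is an analogue of the fundamental theorem of natural selection \citep{Fisher}.
For the discrete selection equation, the increase of mean fitness was proved by \citet{MS} and \citet{King}, among others, and convergence by \citet{LA}.
In that equation, growth rates are proportional to a symmetric linear function of the shares.
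Our process lacks this form, and the new ingredient is the inequality of Lemma~\ref{L-step}, which links the equilibria of two consecutive generations.

Several supporting tools are standard.
Our exposure matrices are the inverse $M$-matrices of discrete potential theory \citep{DMS}.
We pass from monotonicity to convergence by the method of \citet{Loj}, in the discrete form of \citet{AMA}.
The uniqueness argument in Lemma~\ref{L-steady} follows \citet{Kras}.
Theorem~\ref{T-capture} borrows the idea that a weak attractive defect creates a bound state in one dimension \citep{Simon}.

\section{The game and the process}\label{S-game}

Fix $k\ge2$ opinions.
The \emph{distance} between opinions $i\neq j$ is a number $d_{ij}=d_{ji}>0$, and $d_{ii}=0$.
We do not require the triangle inequality.
The \emph{exposure matrix} $K$ is symmetric, with positive entries and unit diagonal.
Its entry $K_{ij}$ is the weight with which holders of opinion $i$ hear holders of opinion $j$.
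Define $D_{ij}=K_{ij}d_{ij}$.
Throughout, products, ratios and powers of vectors are taken coordinate by coordinate.

There are $n$ players, and a share $\pi_i>0$ of them hold opinion $i$.
Each player chooses an effort $e\ge0$, and $E_i$ is the total effort of those who hold opinion $i$.
As in \citet{IL}, the profile in which everyone is silent is excluded.
Let
\[
z_i=(KE)_i,\qquad Q_{ij}(E)=\frac{K_{ij}E_j}{z_i},\qquad m_i=\sum_jQ_{ij}(E)d_{ij}=\frac{(DE)_i}{z_i}.
\]
Thus $z_i$ is the volume heard at opinion $i$, row $i$ of $Q(E)$ is the distribution of opinions heard there, and $m_i$ is the observed disagreement.
The payoff of a player who holds opinion $i$ is
\[
-\frac{e^\alpha}{\alpha}-m_i .
\]
We assume $\alpha>1$, and call costs \emph{quadratic} if $\alpha=2$.
The original game has $\alpha=1$.

At least two opinions are voiced in equilibrium, since otherwise a speaker would gain by halving her effort.
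Hence $m_i>0$ for every $i$.
Payoffs are strictly concave in own effort, so equilibria are characterized by the first-order conditions $e^{\alpha-1}=m_i/z_i$.
After dividing total efforts by $n^{(\alpha-1)/\alpha}$, which changes neither $Q$ nor $m$, these conditions read
\begin{equation}\label{E-eq}
E=F(\pi,E):=\pi\,(m/z)^{1/(\alpha-1)} .
\end{equation}
This equation involves only shares, so we use it for every probability vector $\pi$ with full support, and call its nonzero solutions $E\ge0$ the \emph{equilibria at $\pi$}.
They exist and are strictly positive.\footnote{The map $F(\pi,\cdot)$ is continuous and nonzero on the unit simplex, so Brouwer's theorem gives a point $v$ with $F(\pi,v)\propto v$. The map is homogeneous of degree $-1/(\alpha-1)$, so a multiple of $v$ solves \eqref{E-eq}. A solution cannot have exactly one positive coordinate, since $m$ would vanish there. Hence $m>0$ and $E>0$.}

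\begin{definition}
An \emph{indoctrination process} is a sequence $(\pi^t,E^t)_{t\ge0}$ such that $\pi^0$ has full support, $E^t$ is an equilibrium at $\pi^t$, and
\begin{equation}\label{E-dyn}
\pi^{t+1}=\pi^tQ(E^t),\qquad\text{that is,}\qquad \pi^{t+1}_j=E^t_j\,\big(K(\pi^t/z^t)\big)_j .
\end{equation}
It \emph{converges} if $\pi^t$ converges.
\end{definition}

No restriction is placed on the selection of equilibria.
Every $\pi^t$ has full support, although a limit may not.
A \emph{steady state} is a full-support distribution $\pi$ with an equilibrium $E$ such that $\pi Q(E)=\pi$.

Since $K$ is symmetric, the unique stationary distribution of $Q(E)$ is proportional to $Ez$.
We may therefore view $E_iz_i/\pi_i$ as the influence of a holder of opinion $i$.
By \eqref{E-eq},
\begin{equation}\label{E-infl}
\frac{E_iz_i}{\pi_i}=\big(m_i\,z_i^{\alpha-2}\big)^{1/(\alpha-1)} .
\end{equation}
A distribution is reproduced exactly when influence is equal across opinions.
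Together with the homogeneity of $F$, this gives the following.

\begin{obs}\label{O-steady}
Let $p=3-\alpha$.
The steady states are the distributions $\pi\propto v\,(Kv)$, where $v$ is a positive vector with $Dv\propto(Kv)^p$.
The corresponding equilibrium is a multiple of $v$.
\end{obs}

It remains to describe the exposure matrices that we allow.

\begin{definition}
The matrix $K$ is a \emph{network exposure} if it is invertible and $(K^{-1})_{ij}\le0$ for all $i\ne j$, or if all its entries equal one.
\end{definition}

To explain the name, take any connected undirected network on the opinions, with a nonnegative weight matrix $W$ of spectral radius below one.
If messages are forwarded along all walks and are attenuated by the weight of each link, their reach is $\Gamma=\sum_{s\ge0}W^s=(I-W)^{-1}$, as in \citet{Katz}.
The normalized matrix $K_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$ is a network exposure.
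The network need not bear any relation to the distances.

The leading example is the \emph{spatial model} of \citet{IL}.
Here opinions are real numbers $O_1<\dots<O_k$, and
\[
d_{ij}=|O_i-O_j|,\qquad K_{ij}=\delta^{|O_i-O_j|},
\]
for an exposure level $\delta\in(0,1]$.
Equation \eqref{E-A} in the appendix shows that this is a network exposure.

\section{Rising disagreement and convergence}\label{S-main}

We measure the state of the debate by the \emph{mean-square disagreement}
\[
V=\sum_i\pi_im_i^2 ,
\]
and write $V_t$ for its value in generation $t$.
Our main result states that, under quadratic costs, this quantity moves in one direction only.

\begin{theorem}\label{T-main}
Assume quadratic costs and a network exposure.
Every indoctrination process has the following properties.
\begin{enumerate}
\item[(i)] There is a constant $c>0$ such that, for all $t$,
\[
V_{t+1}-V_t\ \ge\ c\,\Var_{\pi^t}(m^t).
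\]
In particular, $V_{t+1}>V_t$ whenever $\pi^{t+1}\ne\pi^t$.
\item[(ii)] The sequence $(\pi^t,E^t)$ converges to a limit $(\pi^*,E^*)$.
There is a number $\kappa>0$ such that the limiting disagreement at opinion $i$ equals $\kappa$ if $\pi_i^*>0$, and is at most $\kappa$ otherwise.
In particular, at least two opinions survive.
\end{enumerate}
\end{theorem}

The intuition comes from \eqref{E-infl}.
A player in a loud neighborhood reaches a large audience, but her voice matters little to what she hears, so she free-rides.
Under quadratic costs these two effects cancel, and her influence equals her observed disagreement.
Disagreement then plays the role of fitness, and opinions whose holders feel more opposed tend to spread.

This intuition does not suffice for a proof, because a group that grows hears more of itself, and all efforts adjust in response.
The next lemma shows that the adjustment never undoes the gain.
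Its proof introduces an auxiliary vector $w$ through which the disagreements of the two generations can be compared.

\begin{lemma}\label{L-step}
Assume quadratic costs and a network exposure, and let $(\pi,E)$ and $(\pi',E')$ be consecutive generations.
Put $H=K(\pi/z)/z$ and $w=(z'/z)^2/H$.
Let $c_{ij}=-(K^{-1})_{ij}z_iz_j$ if $K$ is invertible, and $c_{ij}=0$ otherwise.
Then
\[
V'-V\ \ge\ \sum_i\pi_i(w_i-m_i)^2+\frac12\sum_{i<j}c_{ij}(H_i+H_j)(w_i-w_j)^2 .
\]
\end{lemma}

The first sum keeps $m$ close to $w$, and the second keeps $w$ nearly constant along the network.
So $V$ can stop rising only when all opinions observe the same disagreement.

\section{Limited exposure in the long run}\label{S-line}

Theorem~\ref{T-main} does not say which opinions survive.
In the spatial model we can give a complete answer.

\begin{theorem}\label{T-line}
Consider the spatial model with quadratic costs and arbitrary opinions $O_1<\dots<O_k$.
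\begin{enumerate}
\item[(i)] If $\delta<1$, the maximum
\[
\kappa(\delta)=\max_{x\neq0}\frac{x^\top Dx}{x^\top Kx}
\]
is attained at a positive vector $v$, which is unique up to scale.
Every process converges geometrically fast to $\pi^*\propto v\,(Kv)$, where every player observes the disagreement $\kappa(\delta)$.
Every equilibrium at any other full-support distribution has $V<\kappa(\delta)^2$.
\item[(ii)] If $\delta=1$, every process converges to $(\frac12,0,\dots,0,\frac12)$, and the limiting disagreement is $\kappa(1)=(O_k-O_1)/2$.
\item[(iii)] The long-run disagreement $\kappa(\delta)$ strictly increases on $(0,1]$.
\end{enumerate}
\end{theorem}

Under limited exposure, then, indoctrination leads society to the one distribution that maximizes mean-square disagreement.
Under full exposure the moderates speak in every generation, and still their share vanishes.

The proof combines Theorem~\ref{T-main} with the following lemma, which rests on the fact that a missing opinion would grow if it were introduced.
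We state it for a range of costs, as it is used again in Section~\ref{S-costs}.

\begin{lemma}\label{L-steady}
Consider the spatial model with $\delta<1$ and $1<\alpha\le2$.
Up to scale, exactly one positive vector satisfies $Dv\propto(Kv)^{3-\alpha}$.
The corresponding steady state is the limit of every convergent process.
\end{lemma}

For equally spaced opinions the limit has a simple form, and exposure moves population outward in the likelihood-ratio order.
This is the counterpart, for quadratic costs and any number of opinions, of Lemma~2 in \citet{IL}.

\begin{corollary}\label{C-grid}
Consider the spatial model with quadratic costs, $\delta<1$, $k\ge3$ and $O_i=i$.
Let $\theta$ be the smallest positive root of
\begin{equation}\label{E-theta}
\sin\theta\,\tan\frac{(k-1)\theta}{2}=\frac{(1+\delta^2)\cos\theta-2\delta}{1-\delta^2}.
\end{equation}
Then
\[
\pi_i^*\ \propto\ \cos^2\!\Big(\theta\big(i-\tfrac{k+1}{2}\big)\Big)\times
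\begin{cases}1,&1<i<k,\\ (1-\delta^2)^{-1},&i=1,k.\end{cases}
\]
If $\delta<\delta'<1$, the ratio $\pi_i^*(\delta')/\pi_i^*(\delta)$ strictly increases in $|i-\frac{k+1}2|$.
For fixed $\delta$ and $k\to\infty$, every share is $O(1/k)$ and the two extreme shares are of order $k^{-3}$.
\end{corollary}

On a long spectrum the population thus forms a wide bell around the center.
The next result shows how easily this outcome is overturned.

\begin{theorem}\label{T-capture}
For every $\delta<1$ there are an integer $\ell$ and a number $\rho\in(0,1)$, depending only on $\delta$, with the following property.
Consider the spatial model with quadratic costs, the opinions $1,\dots,k$, and one additional opinion $j+\frac12$, where $j$ is an integer and $\ell\le j\le k-\ell$.
For every integer $r\ge0$, the limiting share of the population at distance greater than $r$ from the additional opinion is at most $2\rho^r/(1-\rho)$.
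\end{theorem}

The bound depends neither on $k$ nor on the initial share of the new opinion.
An outsider who can found a tiny faction can therefore decide where society ends up.
The new opinion sustains a slightly sharper local dispute than the regular spectrum can, and the process selects for disputes.
The statement concerns the limit, and it does not bound the number of generations required.

\section{Other costs: lock-in and cycles}\label{S-costs}

When $\alpha\neq2$, the volume $z_i$ no longer cancels in \eqref{E-infl}.
For $\alpha<2$ free-riding dominates, and players in quiet neighborhoods have the advantage.
For $\alpha>2$ the advantage goes to players in loud neighborhoods, so an established debate can keep distant opinions out.
Call a distribution \emph{attracting} if every process that starts sufficiently close to it converges to it.

\begin{theorem}\label{T-lock}
Consider the spatial model with $\delta<1$.
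\begin{enumerate}
\item[(i)] If $1<\alpha\le2$, then for every placement of opinions all convergent processes have the same limit, and it has full support.
\item[(ii)] If $\alpha>2$, then for every $r\ge2$ there is a placement of $2r$ opinions with $r$ attracting distributions whose supports are disjoint.
\end{enumerate}
\end{theorem}

The proof gives the explicit sufficient condition \eqref{E-lock} for lock-in.
For example, take the three opinions $1,2,3$ with $\alpha=4$ and $\delta<\frac12$.
Both $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$ are attracting, so history decides which wing disappears.

Our last result shows that the cost assumption in Theorem~\ref{T-main} cannot be replaced by any other strictly convex power.

\begin{theorem}\label{T-cycle}
For every $\alpha>1$ with $\alpha\ne2$, there are distances, a network exposure, and an indoctrination process in which $\pi^t$ is periodic and not constant.
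Hence, among exponents $\alpha>1$, all processes converge for all distances and all network exposures if and only if $\alpha=2$.
\end{theorem}

\section{In conclusion}

Once the population feeds back into the debate, indoctrination acts as a form of selection.
With quadratic costs and a network exposure it selects for disagreement and always settles.
On a line, its destination is then determined by the available opinions and the exposure level alone.
Two questions remain open.
We have not proved that every process converges in the spatial model when costs are not quadratic, and the cycles of Theorem~\ref{T-cycle} are built outside that model.
Also, Theorem~\ref{T-main} allows multidimensional opinions, but exposure that decays exponentially with Euclidean distance in the plane need not be a network exposure.

\begin{thebibliography}{99}
\bibitem[Absil et~al.(2005)]{AMA} Absil, P.-A., R. Mahony, and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization} 16, 531--547.
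\bibitem[Bisin et~al.(2009)]{BTV} Bisin, A., G. Topa, and T. Verdier (2009). Cultural transmission, socialization and the population dynamics of multiple-trait distributions. \emph{International Journal of Economic Theory} 5, 139--154.
\bibitem[Bisin and Verdier(2001)]{BV} Bisin, A., and T. Verdier (2001). The economics of cultural transmission and the dynamics of preferences. \emph{Journal of Economic Theory} 97, 298--319.
\bibitem[Buechel et~al.(2014)]{BHP} Buechel, B., T. Hellmann, and M. M. Pichler (2014). The dynamics of continuous cultural traits in social networks. \emph{Journal of Economic Theory} 154, 274--309.
\bibitem[Cheung and Wu(2016)]{CW} Cheung, M.-W., and J. Wu (2016). On the transmission of continuous cultural traits. MPRA Paper 69934.
\bibitem[DeGroot(1974)]{DeG} DeGroot, M. H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association} 69, 118--121.
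\bibitem[Dellacherie et~al.(2014)]{DMS} Dellacherie, C., S. Mart\'inez, and J. San Mart\'in (2014). \emph{Inverse M-Matrices and Ultrametric Matrices}. Springer.
\bibitem[Esteban and Ray(1999)]{ER} Esteban, J., and D. Ray (1999). Conflict and distribution. \emph{Journal of Economic Theory} 87, 379--415.
\bibitem[Fisher(1930)]{Fisher} Fisher, R. A. (1930). \emph{The Genetical Theory of Natural Selection}. Clarendon Press.
\bibitem[Ikan and Lagziel(2023)]{IL} Ikan, L., and D. Lagziel (2023). The indoctrination game. arXiv preprint, May 2023.
\bibitem[Ikan et~al.(2024)]{ILR} Ikan, L., D. Lagziel, and O. Raveh (2024). The indoctrination game. Working paper, January 2024.
\bibitem[Katz(1953)]{Katz} Katz, L. (1953). A new status index derived from sociometric analysis. \emph{Psychometrika} 18, 39--43.
\bibitem[Kempe et~al.(2013)]{KKOS} Kempe, D., J. Kleinberg, S. Oren, and A. Slivkins (2013). Selection and influence in cultural dynamics. arXiv:1304.7468.
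\bibitem[Kingman(1961)]{King} Kingman, J. F. C. (1961). A mathematical problem in population genetics. \emph{Proceedings of the Cambridge Philosophical Society} 57, 574--582.
\bibitem[Krasnosel'skii(1964)]{Kras} Krasnosel'skii, M. A. (1964). \emph{Positive Solutions of Operator Equations}. Noordhoff.
\bibitem[{\L}ojasiewicz(1965)]{Loj} {\L}ojasiewicz, S. (1965). \emph{Ensembles semi-analytiques}. IHES lecture notes.
\bibitem[Losert and Akin(1983)]{LA} Losert, V., and E. Akin (1983). Dynamics of games and genes: discrete versus continuous time. \emph{Journal of Mathematical Biology} 17, 241--251.
\bibitem[Montgomery(2010)]{Mont} Montgomery, J. D. (2010). Intergenerational cultural transmission as an evolutionary game. \emph{American Economic Journal: Microeconomics} 2(4), 115--136.
\bibitem[Mulholland and Smith(1959)]{MS} Mulholland, H. P., and C. A. B. Smith (1959). An inequality arising in genetical theory. \emph{American Mathematical Monthly} 66, 673--683.
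\bibitem[Simon(1976)]{Simon} Simon, B. (1976). The bound state of weakly coupled Schr\"odinger operators in one and two dimensions. \emph{Annals of Physics} 97, 279--288.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{T-main}}

\begin{proof}
For $\alpha=2$, Equation \eqref{E-eq} reads $Ez=\pi m$.
Therefore
\[
\bar m:=\sum_i\pi_im_i=E^\top KE,\qquad V=E^\top DE .
\]
Write $\sigma_t^2=\Var_{\pi^t}(m^t)=V_t-\bar m_t^2$.
Below, $c$ and $C$ are positive constants that do not depend on $t$ and may change from line to line.

\emph{Step 1: part (i).}
By Lemma~\ref{L-step}, $V_t\ge V_0>0$.
Let $\bar d=\max_{i,j}d_{ij}$.
Since $m_i\le\bar d$, we have $V_0/\bar d\le\bar m_t\le\bar d$.
The entries of $K$ are positive and $\bar m=E^\top KE$, so $\sum_iE_i^t$ is bounded above and away from zero.
The same then holds for each $z_i^t$, and for each $H_i=\sum_jK_{ij}\pi_j/(z_iz_j)$.

Suppose that $K$ is invertible.
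The graph of pairs with $(K^{-1})_{ij}<0$ is connected, since otherwise $K$ would be block diagonal.
On its edges, $c_{ij}(H_i+H_j)$ is bounded away from zero.
So the second sum in Lemma~\ref{L-step} is at least $c(\max w-\min w)^2\ge c\Var_\pi(w)$.
If all entries of $K$ equal one, then $w$ is constant and the same bound holds.
As $\Var_\pi(m)\le2\sum_i\pi_i(w_i-m_i)^2+2\Var_\pi(w)$, we get
\begin{equation}\label{E-gain}
V_{t+1}-V_t\ge c\,\sigma_t^2 .
\end{equation}
The distribution $\pi m/\bar m$ is stationary for $Q(E)$, and a stochastic matrix does not expand $\ell^1$ distances between distributions.
Hence
\begin{equation}\label{E-move}
\|\pi^{t+1}-\pi^t\|_1\le2\big\|\pi^t-\pi^tm^t/\bar m_t\big\|_1\le2\sigma_t/\bar m_t\le C\sigma_t .
\end{equation}
This proves (i).

\emph{Step 2: the shares converge.}
The bounded sequence $V_t$ increases to a limit $\kappa^2$, with $\kappa>0$.
By \eqref{E-gain}, $\sigma_t\to0$, so $\bar m_t\to\kappa$.
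For $\xi\in\mathbb R^k\setminus\{0\}$, define the real-analytic function
\[
R(\xi)=\frac{E^\top DE}{E^\top KE},\qquad\text{where }E=\xi^2 .
\]
Let $\xi^t=\sqrt{E^t}$ and $R_t=R(\xi^t)=V_t/\bar m_t$.
Then $R_t-\bar m_t=\sigma_t^2/\bar m_t$, so $R_t\to\kappa$.
At $\xi^t$ we have $\partial R/\partial\xi_i=4\xi_iz_i(m_i-R_t)/\bar m_t$.
Using $\xi^2z=\pi m$,
\begin{equation}\label{E-grad}
\|\nabla R(\xi^t)\|^2\le C\sum_i\pi^t_i(m^t_i-R_t)^2=C\big(\sigma_t^2+\sigma_t^4/\bar m_t^2\big)\le C\sigma_t^2 .
\end{equation}
Put $\Delta_t=\kappa^2-V_t\ge0$.
Since $R_t^2-V_t=R_t\sigma_t^2/\bar m_t$,
\begin{equation}\label{E-gap}
\Delta_t\le C|R_t-\kappa|+C\sigma_t^2 .
\end{equation}

The gradient inequality of \citet{Loj} states that if $R$ is real-analytic near $\xi^*$, then $|R(\xi)-R(\xi^*)|^\nu\le C\|\nabla R(\xi)\|$ near $\xi^*$, for some $C$ and some $\nu\in[\frac12,1)$.
The limit points of $(\xi^t)$ form a compact set that avoids the origin, and $R=\kappa$ on this set.
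Cover it by finitely many such neighborhoods, and take the largest exponent and constant.
With \eqref{E-grad}, this gives $|R_t-\kappa|^\nu\le C\sigma_t$ for all large $t$.
By \eqref{E-gap} and $2\nu\ge1$, also $\Delta_t^\nu\le C\sigma_t$.
If $\Delta_t>0$, concavity and \eqref{E-gain} yield
\[
\Delta_t^{1-\nu}-\Delta_{t+1}^{1-\nu}\ge(1-\nu)\Delta_t^{-\nu}(\Delta_t-\Delta_{t+1})\ge c\,\sigma_t .
\]
If $\Delta_t=0$, then $\sigma_t=0$ by \eqref{E-gain}.
Summing over $t$ gives $\sum_t\sigma_t<\infty$.
By \eqref{E-move}, $\pi^t$ converges to some $\pi^*$.

\emph{Step 3: the limit.}
As $\|\pi^t(m^t-\bar m_t)\|_1\le\sigma_t$, we have $E^tz^t\to\kappa\pi^*$.
So every limit point of $(E^t)$ solves $E\,(KE)=\kappa\pi^*$.
Two nonnegative solutions $E$ and $\tilde E$ both have the support of $\pi^*$, and there the ratios $r_i=E_i/\tilde E_i$ satisfy $r_i\sum_jQ_{ij}(\tilde E)r_j=1$.
If $r$ were not constant, this equation would give $r_{\max}r_{\min}<1$ at a maximum of $r$, and $r_{\max}r_{\min}>1$ at a minimum.
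So $r$ is constant and equals one, and $E^t$ converges to some $E^*$.

From $\pi^*m^*=E^*z^*=\kappa\pi^*$ we get $m_i^*=\kappa$ on the support of $\pi^*$.
This support is not a single point, because $\kappa>0$.
Finally, $K(\pi^*/z^*)=z^*/\kappa$, so
\[
\frac{\pi_j^{t+1}}{\pi_j^t}=\frac{m_j^t}{z_j^t}\big(K(\pi^t/z^t)\big)_j\longrightarrow\frac{m_j^*}{\kappa}.
\]
Shares are positive and bounded, so $m_j^*\le\kappa$ for every $j$.
\end{proof}

\section{Proof of Lemma \ref{L-step}}

\begin{proof}
Put $y=\pi/z$ and $U=z'/z$.
The definitions, \eqref{E-eq} and \eqref{E-dyn} give
\[
Ky=zH,\qquad U^2=Hw,\qquad \pi m=Ez,\qquad \pi'm'=E'z',\qquad \pi'=EzH .
\]

\emph{Step 1: the symmetry of $D$.}
We have $DE'/E'=z'^2/\pi'=zw/E$.
By the inequality of arithmetic and geometric means,
\[
\sum_i\pi_im_iw_i=\sum_iE_i^2\frac{(DE')_i}{E'_i}
=\sum_{i<j}D_{ij}\Big(E_i^2\frac{E'_j}{E'_i}+E_j^2\frac{E'_i}{E'_j}\Big)\ge E^\top DE=V .
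\]
Expanding $w^2=(w-m)^2+2mw-m^2$, we obtain
\[
\sum_i\pi_iw_i^2\ge V+\sum_i\pi_i(w_i-m_i)^2 .
\]
Also $V'\ge\sum_i\pi_i'(2m_i'w_i-w_i^2)$.
Together these give $V'-V\ge\sum_i\pi_i(w_i-m_i)^2+J$, where
\begin{align*}
J&=\sum_i\big(2\pi'_im'_iw_i-\pi'_iw_i^2-\pi_iw_i^2\big)\\
&=\sum_i\big(2z_iE'_i\,U_iw_i-z_iE_iH_iw_i^2-z_iy_i\,w_i^2\big).
\end{align*}

\emph{Step 2: the network.}
If all entries of $K$ equal one, then $z,U,H,w$ are constant, and the coordinates of $E$, $E'$ and $y$ sum to $z$, $zU$ and $zH$.
So $J=2z^2w(U^2-Hw)=0$, as required.

Otherwise, let $A=K^{-1}$.
Since $Az=E$, every vector $f$ satisfies
\[
z_i\big(A(zf)\big)_i=z_iE_if_i+\sum_{j\ne i}c_{ij}(f_i-f_j).
\]
Apply this to $E'=A(zU)$ and to $y=A(zH)$, and substitute in $J$.
The terms that carry the factor $z_iE_i$ cancel, because $2U^2w-2Hw^2=0$.
What remains is $J=\sum_{i<j}c_{ij}J_{ij}$, where
\begin{align*}
J_{ij}&=2(U_i-U_j)(U_iw_i-U_jw_j)-(H_i-H_j)(w_i^2-w_j^2)\\
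&=(H_i+H_j)(w_i^2+w_j^2)-2\sqrt{H_iH_j}\,\sqrt{w_iw_j}\,(w_i+w_j).
\end{align*}
The second line uses $U=\sqrt{Hw}$.
As $2\sqrt{H_iH_j}\le H_i+H_j$ and $2\sqrt{w_iw_j}\le w_i+w_j$,
\[
J_{ij}\ge(H_i+H_j)\Big(w_i^2+w_j^2-\tfrac12(w_i+w_j)^2\Big)=\tfrac12(H_i+H_j)(w_i-w_j)^2 .
\]
Since $c_{ij}\ge0$ for $i\neq j$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{T-line}}\label{A-line}

We first record some facts about the spatial model with $\delta<1$, which the later proofs also use.
Let $\lambda=-\ln\delta$ and $g_i=O_{i+1}-O_i$.
Direct multiplication shows that $A=K^{-1}$ is the symmetric tridiagonal matrix with
\begin{equation}\label{E-A}
A_{i,i+1}=-\frac1{2\sinh\lambda g_i},\qquad A_{ii}=\frac{\coth\lambda g_{i-1}+\coth\lambda g_i}{2},
\end{equation}
where $\coth\lambda g_0$ and $\coth\lambda g_k$ stand for $1$.
The row sums of $A$ are positive, so $A$ and $K$ are positive definite.

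Since $D=-\partial K/\partial\lambda$, the matrix $B=\partial A/\partial\lambda$ equals $ADA$.
Let $G=B+A/\lambda=\lambda^{-1}\partial(\lambda A)/\partial\lambda$.
The functions $x\coth x$ and $-x/\sinh x$ have positive derivatives for $x>0$, so $G$ is nonnegative and has a positive diagonal.
Hence
\begin{equation}\label{E-P}
DA=KG-I/\lambda,\qquad\text{and all entries of $KG$ are positive.}
\end{equation}

\begin{proof}
(i) By Theorem~\ref{T-main} and Lemma~\ref{L-steady}, every process converges to $\pi^*\propto v\,(Kv)$, where $v>0$, $Dv=\kappa Kv$, and $\kappa$ is the limiting disagreement.
The eigenvalues $\kappa_1\ge\dots\ge\kappa_k$ of $D$ relative to $K$ are real, and they are the eigenvalues of $DA$.
By \eqref{E-P}, $Kv$ is a positive eigenvector of $KG$.
The Perron--Frobenius theorem therefore gives $\kappa=\kappa_1>\kappa_2$.
So $\kappa=\kappa(\delta)$, and the maximizers of the quotient are the multiples of $v$.

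In any equilibrium, $V=E^\top DE\le\kappa E^\top KE=\kappa\bar m\le\kappa\sqrt V$.
Thus $V\le\kappa^2$.
Equality requires $E\propto v$, and then $\pi=Ez/m=\pi^*$.

For the rate, use the notation of the proof of Theorem~\ref{T-main}.
Let $a_1,\dots,a_k$ be the coordinates of $E^t/\sqrt{\bar m_t}$ in a $K$-orthonormal eigenbasis.
For large $t$, the number $R_t$ stays away from $\kappa_2,\dots,\kappa_k$, so
\[
\kappa-R_t=\sum_{l\ge2}a_l^2(\kappa-\kappa_l)\le C\sum_la_l^2(\kappa_l-R_t)^2\le C\|(D-R_tK)E^t\|^2 .
\]
The last vector equals $z^t(m^t-R_t)$.
The shares are bounded away from zero, so the computation in \eqref{E-grad} bounds its squared norm by $C\sigma_t^2$.
Now \eqref{E-gap} and \eqref{E-gain} give $\Delta_t\le C\sigma_t^2\le C(\Delta_t-\Delta_{t+1})$.
Hence $\Delta_t$ and $\sigma_t$ decay geometrically, and by \eqref{E-move} so does $\|\pi^t-\pi^*\|_1$.

(ii) Let $L=O_k-O_1$.
A distribution $x$ with cumulative distribution function $\Psi$ satisfies
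\begin{equation}\label{E-half}
\sum_{i,j}x_ix_jd_{ij}=2\int_{O_1}^{O_k}\Psi(1-\Psi)\le L/2 ,
\end{equation}
with equality only for $x=(\frac12,0,\dots,0,\frac12)$.
In the limit given by Theorem~\ref{T-main} we have $E^*\propto\pi^*$, so $m_i^*=\sum_j\pi_j^*d_{ij}$.
Thus $L=m_1^*+m_k^*\le2\kappa$, while $\kappa=\sum_{i,j}\pi_i^*\pi_j^*d_{ij}$.
So $\pi^*$ attains equality in \eqref{E-half}.

(iii) For a fixed positive $x$, the quotient $x^\top Dx/x^\top Kx$ is the mean of $d_{ij}$ under weights proportional to $x_ix_j\delta^{d_{ij}}$.
Its derivative with respect to $\ln\delta$ is the corresponding variance, which is positive.
Let $\delta<\delta'\le1$, and let $v$ be the positive maximizer at $\delta$.
The quotient of $v$ at $\delta'$ exceeds $\kappa(\delta)$.
It is at most $\kappa(\delta')$, by (i) if $\delta'<1$ and by \eqref{E-half} if $\delta'=1$.
\end{proof}

\section{Proof of Lemma \ref{L-steady}}

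\begin{proof}
We use \eqref{E-A} and \eqref{E-P}.
Let $p=3-\alpha\ge1$.
For every positive vector $z$,
\begin{equation}\label{E-Jensen}
(Az)_i\le0\quad\Longrightarrow\quad (Az^p)_i\le0 .
\end{equation}
Indeed, the left side says that $z_i\le\sum_{j\neq i}(|A_{ij}|/A_{ii})z_j$.
These weights sum to less than one, so Jensen's inequality gives the same relation for $z^p$.

\emph{Step 1: existence and uniqueness.}
Put $z=Kv$.
The condition on $v$ becomes $DAz\propto z^p$.
If $p=1$, then by \eqref{E-P} its positive solutions are the Perron eigenvectors of $KG$.
For such a vector, $v=Az$ is a positive multiple of $Gz$, so it is positive.

If $p>1$, the constant of proportionality is positive, and scaling reduces the condition to $DAz=z^p$.
Equivalently, $z=\chi^{-1}(KGz)$, where $\chi(s)=s/\lambda+s^p$.
The map on the right is continuous and increasing.
Since $DA\mathbf 1>0$, it raises small constant vectors and lowers large ones.
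So it maps a box $[\varepsilon,1/\varepsilon]^k$ into itself, and has a fixed point $z$ there.
At this point $Az/\lambda+Az^p=Gz>0$, and \eqref{E-Jensen} implies $v=Az>0$.

Let $z$ and $\tilde z$ be two positive solutions, and let $a=\max_jz_j/\tilde z_j$ be attained at $i$.
The off-diagonal entries of $DA$ are positive, so
\[
a^p\tilde z_i^p=(DAz)_i\le a\,(DA\tilde z)_i=a\tilde z_i^p .
\]
Thus $a\le1$, and by symmetry $z=\tilde z$.

\emph{Step 2: missing opinions.}
Let $v\ge0$ have nonempty support $\Sigma$, and put $z=Kv$.
Suppose that $f=Dv-\kappa z^p$ vanishes on $\Sigma$, for some $\kappa\ge0$.
We claim that $f>0$ outside $\Sigma$.
For $j\notin\Sigma$ we have $(Az)_j=0$.
Hence $(ADv)_j=(Bz)_j=(Gz)_j>0$, and $(Af)_j>0$ by \eqref{E-Jensen}.
If the claim failed, $f$ would attain a nonpositive minimum at some $j\notin\Sigma$.
But then
\[
(Af)_j=(A\mathbf 1)_jf_j+\sum_{l\ne j}|A_{jl}|(f_j-f_l)\le0,
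\]
a contradiction.

\emph{Step 3: limits.}
Suppose that $\pi^t\to\bar\pi$, and let $\Sigma$ be the support of $\bar\pi$.
Take any subsequence along which $E^t/\|E^t\|_1$ converges, call the limit $v$, and put $z=Kv$.
Then $\bar\pi=\bar\pi Q(v)$.
The matrix $Q(v)$ has a positive column, so its stationary distribution is unique.
Therefore $\bar\pi\propto vz$, and $v$ has support $\Sigma$.

By \eqref{E-eq} and \eqref{E-dyn}, the growth factors are
\begin{equation}\label{E-growth}
\gamma_j^t:=\frac{\pi_j^{t+1}}{\pi_j^t}=\Big(\frac{m_j^t}{z_j^t}\Big)^{1/(\alpha-1)}\big(K(\pi^t/z^t)\big)_j .
\end{equation}
Normalizing $E^t$ multiplies the right side by a factor common to all $j$.
Since $K(\bar\pi/z)\propto z$, the normalized right sides converge along the subsequence to a positive multiple of $\big((Dv)_j/z_j^p\big)^{1/(\alpha-1)}$.
For $i\in\Sigma$ we have $\gamma_i^t\to1$.
So $Dv/z^p$ is constant on $\Sigma$, with value zero if $\Sigma$ is a single point.
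By Step~2 it is strictly larger outside $\Sigma$.

For $j\notin\Sigma$, it follows that $\gamma_j^t$ tends along the subsequence to a limit in $(1,\infty]$.
Every subsequence contains one of this kind, so $\gamma_j^t>1$ for all large $t$.
This contradicts $\pi_j^t\to0$.
Hence $\Sigma$ contains all opinions, $v$ is the vector of Step~1, and $\bar\pi$ is the corresponding steady state.
\end{proof}

\section{Proof of Corollary \ref{C-grid}}

\begin{proof}
Write $\ch=\cosh\lambda$, $\sh=\sinh\lambda$ and $\tau=\kappa\,\sh$.
With $z=Kv$, the equation $Dv=\kappa Kv$ is equivalent to $Bz=\kappa Az$.
By \eqref{E-A}, its interior rows and its first row are
\begin{equation}\label{E-rec}
\frac{z_{i-1}+z_{i+1}}2=\frac{1+\tau\ch}{\ch+\tau}\,z_i,\qquad z_2=\frac{1+\tau\ch+\tau\sh}{\ch+\tau}\,z_1 ,
\end{equation}
and its last row mirrors the first.

The right side of \eqref{E-theta} equals $(\ch\cos\theta-1)/\sh$.
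Let $\bar\theta$ be the first positive zero of $\cos((k-1)\theta/2)$.
As $k\ge3$, the left side of \eqref{E-theta} increases from $0$ to $\infty$ on $(0,\bar\theta)$, while the right side decreases from a positive value.
So there is exactly one root $\theta$ in this interval.
Set
\[
z_i=\cos\big(\theta(i-\tfrac{k+1}2)\big)>0,\qquad \tau=\frac{\ch\cos\theta-1}{\ch-\cos\theta}.
\]
Then $(1+\tau\ch)/(\ch+\tau)=\cos\theta$, so the interior rows hold.
Also $\tau\sh/(\ch+\tau)=(\ch\cos\theta-1)/\sh$ and $z_2/z_1=\cos\theta+\sin\theta\tan((k-1)\theta/2)$.
So the first and last rows are \eqref{E-theta}.
Computing $v=Az$ gives $v_i=z_i(\ch-\cos\theta)/\sh$ for $1<i<k$.
At the two ends this expression is multiplied by $(\ch+\sh)/(2\sh)=(1-\delta^2)^{-1}$.
Thus $v>0$, and the formula follows from Lemma~\ref{L-steady} and Theorem~\ref{T-line}.

The derivative of $(\ch\cos\theta-1)/\sh$ with respect to $\lambda$ is $(\ch-\cos\theta)/\sh^2>0$.
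So $\delta'>\delta$ implies $\theta'<\theta$.
The ratio $\cos(\theta'x)/\cos(\theta x)$ then strictly increases on $[0,\frac{k-1}2]$, since its logarithmic derivative is $\theta\tan\theta x-\theta'\tan\theta'x$.
The end factor also increases with $\delta$, which proves the comparison.

Finally, fix $\delta$ and let $k\to\infty$.
Then $\theta\to0$, and \eqref{E-theta} shows that $\tan((k-1)\theta/2)$ is of order $1/\theta$.
So $\theta/\bar\theta\to1$, and both $\theta$ and $z_1$ are of order $1/k$.
The normalizing sum is of order $k$, and the last claim follows.
\end{proof}

\section{Proof of Theorem \ref{T-capture}}

\begin{proof}
Keep the notation $\ch$, $\sh$ and $\tau=\kappa\,\sh$.

\emph{Step 1: a lower bound on $\tau$.}
Let $\Phi(x)=(|x|-1/\sh)\delta^{|x|}$, which is the entry of $D-K/\sh$ at distance $|x|$.
Summing geometric series gives
\[
\sum_{i\in\mathbb Z}\Phi(i)=0,\qquad \sum_{i\in\mathbb Z}\Phi(i-\tfrac12)=b:=\frac{\sqrt\delta}{1+\delta}.
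\]
Consider the vector with weight $f_i=\max\{0,1-|i|/\ell\}$ at opinion $j+i$, and weight $b\,\sh$ at opinion $j+\frac12$.
The quadratic form of $D-K/\sh$ at this vector equals
\[
-\frac12\sum_{i,l\in\mathbb Z}\Phi(l)(f_{i+l}-f_i)^2+2b\,\sh\sum_{i\in\mathbb Z}f_i\Phi(i-\tfrac12)-b^2\sh .
\]
Since $\sum_i(f_{i+l}-f_i)^2\le2l^2/\ell$, this expression tends to $b^2\sh>0$ as $\ell\to\infty$.
Fix $\ell\ge2$ for which it is positive.
The vector is available whenever $\ell\le j\le k-\ell$, and its quotient depends on neither $j$ nor $k$.
By Theorem~\ref{T-line}, $\tau\ge\tau_0$ for some $\tau_0>1$ that depends only on $\delta$.

\emph{Step 2: exponential decay.}
Let $a=(1+\tau_0\ch)/(\ch+\tau_0)$.
The function $(1+\tau\ch)/(\ch+\tau)$ is strictly increasing and equals one at $\tau=1$.
So $a>1$, and both coefficients in \eqref{E-rec} are at least $a$.

Normalize the positive maximizer by $v^\top Kv=1$, and write $z_i$ for the value of $Kv$ at the integer opinion $i$.
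The Cauchy--Schwarz inequality gives $z_i\le1$.
As $A$ and $B$ are tridiagonal, \eqref{E-rec} still holds in rows $1,\dots,j-1$.
Thus $z_2\ge az_1$, and by induction $z_{i+1}\ge2az_i-z_{i-1}\ge az_i$ for $i<j$.
Hence $z_{j-r}\le a^{-r}$, and in the same way $z_{j+1+r}\le a^{-r}$.
Finally, $\pi_i^*=v_iz_i\le z_i^2$.
Summing the two tails proves the theorem with $\rho=a^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{T-lock}}

We begin with a linearization that is also used in the next proof.
Let $\beta=\alpha-1$ and $p=3-\alpha$.
At a steady state, put
\[
Q=Q(E),\qquad \tilde Q_{ij}=\frac{D_{ij}E_j}{(DE)_i},\qquad T=\frac{pQ-\tilde Q}{\beta}.
\]
Let $a$, $b$ and $a'$ be first-order changes in $\ln\pi$, $\ln E$ and $\ln\pi'$.
Then $\ln z$ changes by $Qb$, and $\ln DE$ changes by $\tilde Qb$.
Equation \eqref{E-eq} gives $\beta(b-a)=\tilde Qb-2Qb$.
Since $\pi/z\propto E$, Equation \eqref{E-dyn} gives $a'=b+Q(a-Qb)$.
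Equivalently,
\begin{equation}\label{E-lin}
a=(I+Q+T)b,\qquad a'=a-(I-Q)Tb .
\end{equation}

\begin{proof}
Part (i) follows from Lemma~\ref{L-steady}.
For (ii), take two adjacent opinions at distance $g$, and let $\bar\pi$ give each of them the share $\frac12$.
Put $q=(1-\delta^g)/(1+\delta^g)$ and $m_0=g\delta^g/(1+\delta^g)$.
For every other opinion $j$, let $s_j$ be its distance from the nearer member of the pair.
We show that $\bar\pi$ is attracting if
\begin{equation}\label{E-lock}
(\alpha-3)q<1\qquad\text{and}\qquad \delta^{(\alpha-2)s_j}\Big(1+\frac{s_j}{m_0}\Big)<1\quad\text{for all such }j .
\end{equation}
This suffices.
The first condition holds for small $g$, and since $\alpha>2$, the second holds for each of $r$ such pairs if they are placed far enough apart.

\emph{Step 1: the equilibrium is unique and smooth near $\bar\pi$.}
A nonzero solution of \eqref{E-eq} at $\bar\pi$ is positive exactly on the pair.
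The ratio $x$ of its two coordinates satisfies $x^\alpha=\big((1+\delta^gx)/(\delta^g+x)\big)^2$.
The right side is decreasing, so $x=1$.
Homogeneity fixes the scale, so there is exactly one such solution $\bar E$.

If $E$ is an equilibrium at $\pi$ and $v=E/\|E\|_1$, then $F(\pi,v)=\|E\|_1^{\alpha/\beta}v$.
The map $F$ is continuous, and $F(\bar\pi,\cdot)$ does not vanish on the unit simplex.
So all equilibria at $\pi$ tend to $\bar E$ as $\pi\to\bar\pi$.

Since $D\bar E>0$, the map $F$ is smooth near $(\bar\pi,\bar E)$.
At this point, the rows of $I-\partial F/\partial E$ outside the pair are rows of the identity.
The block of the pair is the matrix $I+Q+T$ of the two-opinion model.
On the vector $(1,-1)$, the matrices $Q$ and $\tilde Q$ of that model act as $q$ and $-1$.
So the block has eigenvalues $1+1/\beta$ and $1+(1+2q)/\beta$.
By the implicit function theorem, the equilibrium near $\bar\pi$ is unique, and every process there follows one smooth map that fixes $\bar\pi$.

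\emph{Step 2: the eigenvalues of this map.}
The share of an outside opinion $j$ is multiplied by the factor $\gamma_j$ of \eqref{E-growth}.
So the Jacobian at $\bar\pi$ is block triangular, with eigenvalues $\gamma_j(\bar\pi)$ and one further eigenvalue for the split within the pair.
At $\bar\pi$, the factors are proportional to $(m_jz_j^{\alpha-2})^{1/\beta}$ and equal one on the pair.
Outside the pair, $m_j=m_0+s_j$, and $z_j$ is $\delta^{s_j}$ times the volume on the pair.
Hence $\gamma_j(\bar\pi)^\beta=\delta^{(\alpha-2)s_j}(1+s_j/m_0)<1$.
By \eqref{E-lin}, the remaining eigenvalue is
\[
1-\frac{(1-q)(1+pq)}{\beta+1+2q}.
\]
It lies in $(0,1)$, because \eqref{E-lock} gives $1+pq>0$, and $p<2$.
All eigenvalues are inside the unit circle, so $\bar\pi$ is attracting.
\end{proof}

\section{Proof of Theorem \ref{T-cycle}}

\begin{proof}
We construct a steady state around which the process rotates, and then adjust the distances so that an orbit closes.
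Note that $p=3-\alpha\neq1$.

\emph{Step 1: three classes of opinions.}
Choose $\eta>0$ and integers $l_1,l_2,l_3\ge2$.
Put $(\eta_1,\eta_2,\eta_3)=(2\eta,\eta,\eta)$ and $x_i=(1+l_i\eta_i)^{-1/2}$.
Class $i$ contains $l_i$ opinions, and the exposure between distinct opinions of classes $i$ and $j$ is $x_ix_j$.
Then $K$ is a positive diagonal matrix plus a positive symmetric matrix of rank one.
By the Sherman--Morrison formula, it is a network exposure.

Let the distance between distinct opinions depend only on their classes, and consider shares and efforts that are uniform within classes.
The updating rule preserves this uniformity.
Equations \eqref{E-eq} and \eqref{E-dyn} reduce to the same equations for the class totals, with $3\times3$ matrices
\[
\bar K_{ij}=x_ix_j\big(1+\eta_i\mathbf 1_{\{i=j\}}\big)
\]
and $\bar D$.
Since $l_i\ge2$, every symmetric $\bar D$ with positive entries arises from some choice of distances.
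It suffices to find a cycle of this reduced system.
Observation~\ref{O-steady} and \eqref{E-lin} follow from \eqref{E-eq}, \eqref{E-dyn} and the symmetry of the exposure matrix, so they apply to it.

\emph{Step 2: a family of steady states.}
Let $v_i=1/x_i$ and $z=\bar Kv$.
Then $z_i=x_i(3+\eta_i)$ and $Q_{ij}=(1+\eta_i\mathbf 1_{\{i=j\}})/(3+\eta_i)$.
Let $\omega$ be the probability vector proportional to $vz^p$.
Let $X$ be the plane $\mathbb R^3$ modulo constant vectors, with covariance under $\omega$ as its inner product $\langle\cdot,\cdot\rangle$.
On $X$, the matrix $Q$ has eigenvectors $f_1=(1,0,0)$ and $f_2=(0,1,-1)$, with eigenvalues
\[
q_1=\frac{\eta(5+2\eta)}{(3+\eta)(3+2\eta)},\qquad q_2=\frac\eta{3+\eta}.
\]
Here $0<q_2<q_1<1$ and $\langle f_1,f_2\rangle=\omega_1(\omega_3-\omega_2)$.

Given a self-adjoint operator $S$ on $X$ and a small $h>0$, let $\tilde Q$ be the matrix that fixes constant vectors and acts as $hS$ on vectors of $\omega$-mean zero.
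Then $\omega_i\tilde Q_{ij}$ is symmetric, and $\tilde Q_{ij}=\omega_j+O(h)>0$.
So $\bar D_{ij}=z_i^p\tilde Q_{ij}/v_j$ is symmetric and positive, and $\bar Dv=z^p$.
By Observation~\ref{O-steady}, $\pi\propto vz$ is a steady state, and $\tilde Q$ is the matrix that enters \eqref{E-lin}.

For small $h$, the matrix $I+Q+T=I+(2Q-\tilde Q)/\beta$ is invertible.
The implicit function theorem then gives a smooth branch of equilibria near the steady state.
Along it, the process is a smooth map of $\ln\pi\in X$, whose Jacobian at the steady state is
\[
M=I-(I-Q)T(I+Q+T)^{-1}.
\]

\emph{Step 3: choosing the parameters.}
We find a family of operators $S$ with two parameters $(s_1,s_2)$ such that $M=I+hY/\beta+O(h^2)$, smoothly in $(s_1,s_2,h)$, and such that the following holds at some parameter value:
\begin{quote}
$(\ast)$ $Y$ has zero trace and positive determinant, and the map from $(s_1,s_2)$ to the trace and determinant of $Y$ is a local diffeomorphism.
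\end{quote}

Suppose first that $p\ne0$.
Take $(l_1,l_2,l_3)=(l,2l,l)$ and $\eta=h=1/l$.
Then $x=(3^{-1/2},3^{-1/2},2^{-1/2})$, and the reduced system extends smoothly to all real $h$ near zero.
On $X$ we have $Q=hQ_0+O(h^2)$, where $Q_0f_1=\frac59f_1$ and $Q_0f_2=\frac13f_2$.
Hence $Y=S-pQ_0$.
At $h=0$ we have $\omega\propto x^{p-1}$, so $\omega_2\neq\omega_3$ because $p\neq1$.
Thus $f_1$ and $f_2$ are not orthogonal, and $Q_0$ is not self-adjoint.
Represent $S$ by a symmetric matrix in an orthonormal basis that depends smoothly on $h$.
The symmetric part of $Y$ can be chosen freely, while its antisymmetric part is fixed and nonzero.
So we may take
\[
Y=\begin{pmatrix}s_1+s_2&\zeta\\-\zeta&s_1-s_2\end{pmatrix},\qquad\zeta\ne0 .
\]
The trace is $2s_1$ and the determinant is $s_1^2-s_2^2+\zeta^2$, so $(\ast)$ holds at $(0,\zeta/2)$.

Now suppose that $p=0$.
Take $\eta=1$ and $(l_1,l_2,l_3)=(l,2l,2)$.
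Then $Y=(I-Q)S(I+Q)^{-1}$, which is similar to $\Lambda S$ with $\Lambda=(I+Q)^{-1}(I-Q)$.
The operator $\Lambda$ has eigenvectors $f_1,f_2$, with distinct positive eigenvalues $\lambda_1,\lambda_2$ that do not depend on $l$.
As $l\to\infty$, we have $\omega\to(\frac12,\frac12,0)$, so the correlation $\varrho$ of $f_1$ and $f_2$ tends to $-1$.
Fix $l$ such that $\varrho^2(\lambda_1+\lambda_2)^2>4\lambda_1\lambda_2$.
The quadratic form $\langle f,\Lambda f\rangle$ is then indefinite.
So the trace of $\Lambda S$ is negative for some orthogonal projection $S$, while it is positive for $S=I$.
A convex combination of the two gives a positive definite $S_0$ for which $\Lambda S_0$ has zero trace.
Its determinant is positive, and the family $S=s_1I+s_2S_0$ satisfies $(\ast)$ at $(0,1)$.

\emph{Step 4: closing an orbit.}
By $(\ast)$, $M$ has an eigenvalue $\mu=1+h\,u(s_1,s_2,h)$, where $u$ is smooth and $u(\cdot,\cdot,0)$ is a local diffeomorphism onto a neighborhood of a nonzero imaginary number.
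The equation $|\mu|=1$ reads $2\operatorname{Re}u+h|u|^2=0$.
Hence, for a small admissible $h$, which we now fix, $\mu$ is a local coordinate for the parameters and ranges over an open set that meets the unit circle off the real axis.
This set contains a root of unity $\mu_0\ne\pm1$, say $\mu_0^r=1$.

Move the steady state to the origin and identify $X$ with $\mathbb C$, linearly and smoothly in $\mu$, so that the map takes the form $\phi_\mu(\xi)=\mu\xi+O(|\xi|^2)$.
Let $\phi_\mu^r$ be its $r$-th iterate.
For real $\varepsilon$, the function $\phi_\mu^r(\varepsilon)/\varepsilon-1$ extends smoothly to $\varepsilon=0$, where it equals $\mu^r-1$.
By the implicit function theorem, for every small $\varepsilon>0$ there is a $\mu$ near $\mu_0$ with $\phi_\mu^r(\varepsilon)=\varepsilon$.
Moreover, $\phi_\mu(\varepsilon)\ne\varepsilon$, since $\mu_0\neq1$.
This orbit is a periodic process that is not constant.
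The last statement of the theorem now follows from Theorem~\ref{T-main}.
\end{proof}

\end{document}
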